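# How Deep Must PlanE Be? Tight Layer Bounds for Learning over Block-Cut Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

PlanE (Dimitrov, Zhao, Abboud and Ceylan, 2023) distinguishes planar graphs with at most $n$ nodes using $\lceil\log_2 n\rceil+1$ layers. Each layer encodes the blocks of the graph and then sweeps the Block-Cut tree, reading only the resulting embeddings. We determine how far this bound can be improved. For PlanE it is tight up to an additive constant, already on cactus graphs of maximum degree three. We then consider all *block-local* models, whose layers perform an arbitrary invariant computation inside each block, followed by an arbitrary invariant computation on the tree. Their optimal depth is $\log_{\sqrt{12}}n+O(1)$ on connected planar graphs and $\log_4n+O(1)$ on connected outerplanar graphs. On a uniformly random connected planar graph with node set $\{1,\dots,n\}$, the optimal depth is, with high probability, $\log_2\log n+O(1)$ for PlanE and $\log_{\sqrt{12}}\log n+O(1)$ for block-local models. All our bounds concern expressive power, with no restriction on the width or precision of the encoders.

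## 1 Introduction

Message passing networks cannot distinguish all planar graphs [13, 16], although planar isomorphism testing is easy. Dimitrov et al. [4] close this gap with the PlanE framework and its instance BasePlanE, which follow the isomorphism test of Kukluk, Holder and Cook (KHC) [11].

The network departs from the algorithm in one significant way. KHC encodes a block only after writing the codes of all subgraphs below it into its nodes. PlanE encodes all blocks in parallel and aggregates over the Block-Cut tree afterwards. A layer therefore learns *which* subgraphs hang from a block, but may fail to learn *where* they hang. For example, take a rooted pentagon whose other nodes carry two subgraphs $A$ and $B$, in the order $AABB$ or $ABAB$. The block encoder can separate these arrangements only after an earlier layer has separated $A$ from $B$.

Dimitrov et al. show that logarithmically many layers recover the missing information. We ask how many are necessary, and how many could be saved with better encoders. Our contributions are the following.

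- **The bound for PlanE is tight.** PlanE needs $\log_2n-O(1)$ layers. So does BasePlanE, if it orders its walks by input features. In particular, two cactus graphs with 161 nodes defeat the three layers used on QM9 and ZINC in [4] (Theorem 6.1).
- **Better encoders save a factor of $\log_2\sqrt{12}\approx1.79$, and no more.** We determine the optimal depth of block-local models up to an additive constant (Theorem 6.2). The extremal graphs alternate between blocks with symmetry $\mathbb Z_2\times\mathbb Z_2$ and blocks with symmetry $\mathbb Z_3$. Logarithmically many block-local layers remain necessary even if ordinary message passing is free (Proposition 6.4).
- **Typical graphs need exponentially fewer layers.** For both classes of models, we determine the depth required by a random connected planar graph up to an additive constant. It is doubly logarithmic (Theorem 6.3).

Section 7 describes the hard instances, and Appendix A contains the remaining proofs.

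## 2 A primer on blocks, rooted graphs, and PlanE

**Graphs.** Graphs are finite, simple and connected. They may carry node features $\zeta$, which isomorphisms preserve. Input graphs have at least two nodes. A *block* is a bridge or a maximal biconnected subgraph. A *cactus* is a graph whose blocks are edges or cycles.

**Trees.** The *incidence tree* $T(G)$ joins every node of $G$ to the blocks containing it. Its isomorphisms send nodes to nodes and blocks to blocks. Deleting the non-cut nodes leaves the *Block-Cut tree* $\delta$. As in [4], we root $\delta$ at a centroid. If there are two centroids, they are adjacent and we take the block. We write $\delta_u$ for the subtree at a cut node $u$.

**Rooted graphs.** A rooted graph $X$ has a distinguished node, which isomorphisms preserve. Its *weight* $w(X)$ is the number of non-root nodes. The *parent* of a block of $X$ is its node closest to the root, and its other nodes are its *children*. The graph $X_v$, rooted at $v$, consists of $v$ and all blocks below it. For an input graph $G$ we define $G_v$ in the same way, using the root of $\delta$. To *attach* $X$ at a node is to identify the root of $X$ with that node.

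**PlanE.** Starting from the states $h^{(0)}_u=\zeta(u)$, layer $\ell$ computes:

1. an embedding of each block and each SPQR component, from that block or component colored by $h^{(\ell-1)}$;
2. an embedding of each rooted tree $\delta_u$, from that tree labeled by $h^{(\ell-1)}$ and by the block embeddings;
3. the state $h^{(\ell)}_u$, from $h^{(\ell-1)}_u$, the embedding of $\delta_u$ if $u$ is a cut node, and four multisets: the states of the neighbors of $u$, the states of all nodes, the embeddings of the blocks containing $u$, and those of the SPQR components containing $u$.

We allow arbitrary isomorphism-invariant functions in every step. As in BasePlanE, step 2 sees a block only through its embedding. The output is any function of the multisets of states in the individual layers. About SPQR components we need only that they are canonical, and that a block which is an edge, a cycle or triconnected forms a single component.

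**Walks.** BasePlanE implements step 1 by reading each component along a precomputed walk. On an edge or a cycle, the walk is determined by its first two nodes. On a triconnected component, it is determined by its first directed edge and one of two embeddings [15]. The choice of walk can itself carry information, so we treat it explicitly.

A rule for choosing walks is *feature-first* if, on edges and cycles, it picks a walk whose sequence of input features is lexicographically least, breaking ties in any way. It is *bottom-up* if, whenever $G_v\cong G'_{v'}$, some isomorphism between them carries walks to walks. The second notion allows walks to depend on the attached subgraphs.

**Random planar graphs.** Let $p_n$ count the connected planar graphs on $\{1,\dots,n\}$, and let $R_n$ be a uniformly random one, without features. Giménez and Noy [7] proved that
$$p_n\sim c\,n^{-7/2}\gamma^n\,n!,\qquad c>0,\quad \gamma\approx27.23. \tag{1}$$

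## 3 Related work

The closest result is Theorem 6.1 of [4]: any two non-isomorphic planar graphs with at most $n$ nodes are distinguished by a BasePlanE model with at most $\lceil\log_2n\rceil+1$ layers. Its proof uses a heavy-light argument, which corresponds to the doubling in our Lemma 6.6(i). We know of no earlier lower bound or average-case bound on the depth of PlanE.

The Weisfeiler–Leman (WL) dimension of planar graphs is at most three [10], and a recent preprint shows that it is two [6]. Logarithmically many WL rounds suffice in some constant dimension [8]. On outerplanar graphs, color refinement becomes complete after a graph transformation [1], and on connected ones after marking a root [3]. Lower bounds on the number of WL rounds [5, 9] do not transfer to our setting, where one layer may solve isomorphism on every block and communicate across the whole graph.

Our first construction uses the Thue–Morse substitution $A\mapsto AB$, $B\mapsto BA$. Hiding a difference behind the symmetries of a gadget is in the spirit of Cai, Fürer and Immerman [2]. Planting subgraphs in random planar graphs as pendant copies goes back to McDiarmid, Steger and Welsh [12].

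## 4 A refinement algorithm for rooted graphs

Our upper bounds use a coloring of rooted graphs that mirrors the layers of a network. For $X$ with root $x$, set $\mathrm{col}_0(X)=\zeta(x)$.

**Coloring a block.** For $\ell\ge1$ and a block $B$ of $X$, let $B^{(\ell)}$ be $B$ with a special color on its parent and the color $\mathrm{col}_{\ell-1}(X_v)$ on each child $v$. In the *coarse* version, $\tau_\ell(B,v)$ is the isomorphism type of $B^{(\ell)}$. In the *fine* version, it is the isomorphism type of $B^{(\ell)}$ with $v$ marked.

**Coloring a rooted graph.** By recursion on the weight, set
$$\mathrm{col}_\ell(X)=\Big(\mathrm{col}_{\ell-1}(X),\ \big\{\!\!\big\{\,\{\!\!\{(\tau_\ell(B,v),\mathrm{col}_\ell(X_v))\mid v\in B-x\}\!\!\}\ \big|\ B\ni x\big\}\!\!\big\}\Big).$$
For $\ell\geq1$, this color determines $w(X)$.

**Measuring ambiguity.** Let $N_\ell(X)$ be the number of isomorphism types of rooted graphs $Y$ with $\mathrm{col}_\ell(Y)=\mathrm{col}_\ell(X)$. For $\ell\ge1$, let
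$$a_\ell=\min\{w(X)\mid N_\ell(X)\ge2\},\qquad b_\ell=\min\{w(X)\mid N_\ell(X)\ge3\}.$$
Then $b_\ell\ge a_\ell\ge1$.

## 5 Block-local models: Removing the limits on the encoders

In PlanE, all nodes of a block receive the same block embedding, and the sweep only moves upwards. We remove both restrictions. A *block-local layer* computes
$$m_{u,B}=\mathrm{BlockEnc}\big(B,h^{(\ell-1)}|_B,u\big),\qquad h^{(\ell)}_u=\mathrm{TreeEnc}\big(T(G),m,u\big).$$
Here BlockEnc is any invariant of a colored block with a marked node. TreeEnc is any invariant of the incidence tree with edge labels $m$ and a marked node. The output is formed as before.

Every PlanE layer with invariant encoders is block-local. So is a layer that runs a higher-order network or an exact isomorphism test inside the blocks, followed by any invariant network on the tree.

**Depth.** Let $d_{\mathrm P}(G)$ be the least $L$ such that some $L$-layer PlanE model distinguishes $G$ from every non-isomorphic graph. Define $d_{\mathrm{BL}}(G)$ in the same way for block-local models. Then $d_{\mathrm{BL}}(G)\le d_{\mathrm P}(G)$.

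## 6 Expressive power and depth

We first show that PlanE uses its layers almost optimally.

**Theorem 6.1.** *For every $L\ge1$, there are two non-isomorphic featureless cactus graphs, of maximum degree three and with fewer than $12\cdot2^L$ nodes, that no PlanE model with fewer than $L$ layers distinguishes. With four feature values, the same holds for BasePlanE under any feature-first rule.*

For $n\geq24$, at least $\lfloor\log_2(n/12)\rfloor\ge\lceil\log_2n\rceil-5$ layers are thus needed. The bound of [4] can be lowered by at most six. Our main result gives the limit for all block-local models.

**Theorem 6.2.** *The maximum of $d_{\mathrm{BL}}(G)$ over graphs with at most $n$ nodes is*

1. *$\log_{\sqrt{12}}n+O(1)$ for planar graphs;*
2. *$\log_4n+O(1)$ for outerplanar graphs, and also for graphs of maximum degree three.*

*The upper bound in part 1 holds without planarity. The lower bound in part 1 holds for featureless planar graphs of maximum degree four whose blocks have at most ten nodes.*

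The same two bases govern random planar graphs.

**Theorem 6.3.** *There is a constant $C$ such that, with probability tending to one,*
$$\big|d_{\mathrm P}(R_n)-\log_2\log n\big|\le C\qquad\text{and}\qquad\big|d_{\mathrm{BL}}(R_n)-\log_{\sqrt{12}}\log n\big|\le C.$$

Neither additional message passing nor a different bottom-up choice of walks removes the logarithm in the worst case.

**Proposition 6.4.** *To distinguish all featureless planar graphs with at most $n$ nodes:*

1. *a model needs $\log_8n-O(1)$ block-local layers, even if any number of message passing layers with global readout may be inserted anywhere;*
2. *BasePlanE needs $\log_{16}n-O(1)$ layers under any bottom-up rule.*

The upper bounds rest on two lemmas. The first connects the networks to the colorings of Section 4.

**Lemma 6.5.** *Let $\ell\geq1$, and suppose that $N_\ell(G_v)=1$ for all nodes $v$ of $G$. In the coarse version, $d_{\mathrm P}(G)\le\ell+2$. In the fine version, $d_{\mathrm{BL}}(G)\le\ell+2$.*

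The second says how large a graph must be to remain ambiguous. Call a rooted graph *3-free* if no block has an automorphism of order three fixing its parent. Define $a'_\ell$ as $a_\ell$, with the minimum taken over 3-free $X$.

**Lemma 6.6.** *Let $\ell\ge2$.*

*(i) In the coarse version, $a_\ell\ge2a_{\ell-1}$.*

*(ii) In the fine version, $a_\ell\ge\min\{4a_{\ell-1},3b_{\ell-1}\}$, $\ b_\ell\ge4a_{\ell-1}$, and $a'_\ell\ge4a'_{\ell-1}$.*

*(iii) In both versions, $N_\ell(X)\le k^{k/a_{\ell-1}}$ whenever $w(X)=k\ge1$.*

Part (ii) explains the base $\sqrt{12}$. Three attached subgraphs can prolong an ambiguity only through their cyclic order. This consumes three indistinguishable types and produces just two. Getting back to three types takes four attached subgraphs, so two layers cost a factor of $3\cdot4$ in size.

## 7 Hard instances

### 7.1 Towers of gadgets

A *gadget* consists of a biconnected *core* with at least three nodes, and an additional *root*. The root is adjacent to one core node, the *hub*. Some other core nodes are designated as *ports*. All roots and ports have the same feature.

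A *tower* of height $L$ consists of gadgets $K_1,\dots,K_L$, families $\mathcal X_0,\dots,\mathcal X_L$ of rooted graphs, and equivalence relations $\sim_\ell$ on $V(K_j)$ for $0\le\ell<j$, subject to two conditions.

- **(T1)** Equivalent nodes have equal features, and $\sim_\ell$ refines $\sim_{\ell-1}$. The root and the hub are singleton classes. The ports form a union of classes, and these *port classes* do not depend on $\ell$.
- **(T2)** $\mathcal X_0$ consists of the paths with one and two edges, rooted at an end. Each member of $\mathcal X_j$ arises from $K_j$ by attaching a copy of a member of $\mathcal X_{j-1}$ at every port. For each port class, the multiset of attached members is the same throughout $\mathcal X_j$.

For $j\ge1$, all members of $\mathcal X_j$ have the same weight $w_j$.

A tower is *equitable* if, for $1\le\ell<j$, any two $\sim_\ell$-equivalent nodes of $K_j$ have the same multiset of $\sim_{\ell-1}$-classes among their neighbors. It is *symmetric* if, for each $j$, all the relations equal the orbit partition of one group of automorphisms of $K_j$. Symmetric towers are equitable.

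For a graph $Z$ with a chosen node $z$, let $Z[X]$ be the result of attaching $X$ at $z$.

**Lemma 7.1.** *For any $Z$ and any $X,X'\in\mathcal X_L$, the graphs $Z[X]$ and $Z[X']$ cannot be distinguished with fewer than $L$ layers*

*(a) by a block-local model, if the tower is symmetric;*

*(b) by PlanE, if the tower is equitable and every core is a cycle or triconnected.*

*Part (b) also holds for BasePlanE if $Z$ is a node or a triangle and the same walks are used on both copies of $Z$, on all copies of each $K_j$, and on all copies of each member of $\mathcal X_0$.*

In the towers below, $A,B,C$ denote the members of $\mathcal X_{j-1}$, which are pairwise non-isomorphic by induction. An isomorphism between members of $\mathcal X_j$ fixes the root, so it preserves the hub and the core. It also preserves the set of ports, since these are the remaining cut nodes of the core.

### 7.2 Cycles: base 2

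**Construction.** The core of $K_j$ is the cycle on $\mathbb Z_{4j+2}$, with hub $0$ and ports $j$ and $3j$. The non-singleton classes of $\sim_\ell$ are $\{j+i,\,3j+i\}$ for $|i|<j-\ell$. The two members carry $(A,B)$ and $(B,A)$ on their ports.

**Properties.** The tower is equitable, because $|i|<j-\ell$ implies $|i\pm1|<j-(\ell-1)$. The reflection fixing the hub sends the port $j$ to the non-port $3j+2$, so the members are non-isomorphic. From $w_1=9$ and $w_j=2w_{j-1}+4j+2$ we obtain
$$w_L=23\cdot2^{L-1}-4L-10.$$

### 7.3 Hexagons and nonagons: base $\sqrt{12}$

**Construction.** The core is a cycle together with a hub outside it. The gadget depends on the parity of $j$, and the relations are the orbit partitions of the listed groups.

| | $j$ odd | $j$ even |
|---|---|---|
| Cycle | $\mathbb Z_6$ | $\mathbb Z_9$ |
| Hub adjacent to | $0,3$ | $0,3,6$ |
| Ports | $1,2,4,5$ | $1,4,7$ |
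| Group | $i\mapsto\pm i,\ i\mapsto3\pm i$ | $i\mapsto i,\ i+3,\ i+6$ |
| Members, in port order | $AABB,\ ABBA,\ ABAB$ | $ABC,\ ACB$ |

**Properties.** In both cases the ports form one orbit, so (T2) holds and the tower is symmetric.

For odd $j$, the two ports carrying $A$ are at distance $1$, $2$ and $3$, respectively, along the hexagon. For even $j$, a reflection preserving $\{0,3,6\}$ sends the ports to $\{2,5,8\}$. An isomorphism is therefore a rotation and preserves the cyclic order of $A,B,C$. In both cases the members are pairwise non-isomorphic.

The graphs are planar, have maximum degree four, and have blocks with at most ten nodes. For $j\ge2$, we have $w_j=4w_{j-1}+7$ if $j$ is odd and $w_j=3w_{j-1}+10$ if $j$ is even. Hence $w_L=O(12^{L/2})$.

### 7.4 Pentagons: base 4

**Construction.** The core is the cycle on $\mathbb Z_5$, with hub $0$, ports $1,2,3,4$ and group $i\mapsto\pm i$. The members are $AABB$ and $ABAB$.

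**Properties.** Each of the port classes $\{1,4\}$ and $\{2,3\}$ carries one $A$ and one $B$, so this is a symmetric tower. The ports carrying $A$ are adjacent in the first member only. The graphs are cacti of maximum degree three, and $w_L=O(4^L)$.

## 8 Limitations and outlook

Our lower bounds measure the cost of separating block encoding from the tree sweep. A model that encodes each block during the sweep, as KHC does, is not block-local and needs just one sweep. The bounds also do not cover random node features, or higher-order states that span several blocks.

Our upper bounds use injective encoders and say nothing about width, precision or training. For BasePlanE under an arbitrary bottom-up rule, our lower bound matches the bound of [4] only up to a constant factor. When message passing is free, the optimal number of block-local layers lies between $\log_8n-O(1)$ and $\log_{\sqrt{12}}n+O(1)$, and we leave its leading constant open.

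## A Proofs of the statements

### A.1 Proof of Lemma 6.5

Let every encoder return the isomorphism type of its input. Write $|G_v|$ for the number of nodes of $G_v$. We show that, in every input graph, the state of $v$ after layer $i+1$ determines $|G_v|$ and $\mathrm{col}_i(G_v)$.

For $i=0$, a cut node obtains $|G_v|=1+\sum_{B\in\delta_v}(|B|-1)$ from the sweep, and every other node has $|G_v|=1$.

Let $i\ge1$. In a non-root block $B$, the parent is the unique node maximizing $|G_v|$. The block embedding therefore determines the coarse $\tau_i(B,v)$, and $m_{v,B}$ determines the fine one. The sweep can then evaluate the recursion for $\mathrm{col}_i$. In PlanE the non-cut children of $B$ are absent from $\delta$, but their colors depend only on their features, which the embedding of $B$ records.

In layer $\ell+2$, consider the isomorphism types of the blocks colored by $v\mapsto\mathrm{col}_\ell(G_v)$. Every node learns the multiset of types of the blocks containing it, and the multiset of types of its child blocks. A block with $s$ nodes is reported $s$ times in the first kind of multiset. A non-root block is reported once in the second. The final multiset of states thus determines the types of all blocks and those of all non-root blocks. By subtraction, it determines whether the root is a block and, if so, its type.

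Suppose that $H$ has the same final multiset as $G$. If the roots are blocks, there is an isomorphism $f$ between them with $\mathrm{col}_\ell(H_{f(v)})=\mathrm{col}_\ell(G_v)$ for every $v$. Since $N_\ell(G_v)=1$, it extends to an isomorphism $G\to H$. If the roots are cut nodes, they are the unique nodes with the largest subgraphs. They have equal colors, and again $G\cong H$. ∎

### A.2 Proof of Lemma 6.6

Fix $\ell\ge2$ and a rooted graph $X$. For a block $B$, define:

- $S_B$, the set of children $v$ with $N_{\ell-1}(X_v)\ge2$;
- $\Gamma_B$, the group of permutations of $S_B$ induced by automorphisms of $B^{(\ell)}$;
- $\Pi_B$, the group of permutations of $S_B$ preserving both $\tau_\ell(B,v)$ and $\mathrm{col}_{\ell-1}(X_v)$.

Then $\Gamma_B\le\Pi_B$. In the fine version, $\Pi_B$ is the product of the symmetric groups on the orbits of $\Gamma_B$.

Call $B$ *exceptional* if $|S_B|=3$, the group $\Gamma_B$ is transitive, and $N_{\ell-1}(X_v)=2$ on $S_B$. Set $\nu_B=1$ for exceptional blocks, and $\nu_B=[\Pi_B:\Gamma_B]$ for all others.

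**Claim 1.** *$N_\ell(X)\le\prod_B\nu_B$, where the product is over all blocks of $X$.*

*Proof.* We use induction on the weight. For weight zero, $N_\ell(X)=1$.

Let $x$ be the root of $X$, and let $\mathrm{col}_\ell(Y)=\mathrm{col}_\ell(X)$. The roots have equal features, and the blocks at the roots can be matched, $B\mapsto B'$, with the following property. There is a bijection $g$ from the children of $B$ to those of $B'$ preserving $\tau_\ell$ and $\mathrm{col}_\ell$. Equality of $\tau_\ell$ also provides an isomorphism $f:B^{(\ell)}\to B'^{(\ell)}$.

Put $W_v=Y_{g(v)}$ and $\pi=g^{-1}f$. Then $Y$ is isomorphic to the graph obtained from the blocks $B\ni x$ by attaching $W_{\pi(v)}$ at each child $v$. There are at most $N_\ell(X_v)$ choices for the isomorphism type of $W_v$. Fix these choices. We show that varying $\pi$ gives at most $\nu_B$ outcomes for $B$.

The permutation $\pi$ preserves $\tau_\ell$ and $\mathrm{col}_{\ell-1}$. For $v\notin S_B$, this forces $W_{\pi(v)}\cong X_v$. Hence only $\pi|_{S_B}\in\Pi_B$ matters. Composing $\pi$ on the right with an automorphism of $B^{(\ell)}$ gives an isomorphic outcome, so only its coset modulo $\Gamma_B$ matters.

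If $B$ is exceptional, the three graphs $W_v$ with $v\in S_B$ have the same $\mathrm{col}_{\ell-1}$, and so two of them are isomorphic. Composing $\pi$ on the left with their transposition does not change the outcome. We may thus assume that $\pi|_{S_B}$ is even. A transitive group on three points contains all even permutations, so there is just one outcome.

We obtain $N_\ell(X)\le\prod_{B\ni x}\big(\nu_B\prod_{v\in B-x}N_\ell(X_v)\big)$, and the induction hypothesis finishes the proof. ∎

Let $\sigma=\sum_B\max\{|S_B|-1,0\}$.

**Claim 2.** *If $\sigma\ge1$, then $w(X)\ge(\sigma+1)a_{\ell-1}$. If $X$ is 3-free, the same holds with $a'_{\ell-1}$.*

*Proof.* Form a rooted tree on $V(X)$ by joining the parent of each block to its children. Keep only the paths from the root to $\bigcup_BS_B$. If $u$ has $t_u$ children in this subtree, the number of leaves is
$$1+\sum_u\max\{t_u-1,0\}\ge1+\sigma.$$
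The leaves $v$ lie in $\bigcup_BS_B$, and their graphs $X_v$ are disjoint. Each has weight at least $a_{\ell-1}$. If $X$ is 3-free, so is each $X_v$. ∎

**Part (i).** If $N_\ell(X)\ge2$, then some $\nu_B\ge2$ by Claim 1. Hence $\sigma\ge1$, and Claim 2 applies.

**Part (ii).** If $|S_B|\le3$ and $\Gamma_B$ has no orbit of size three, then it has at most one non-singleton orbit, of size two. So $\Gamma_B=\Pi_B$. If $|S_B|=3$ and $\Gamma_B$ is transitive, then $\nu_B\le2$, with equality only if $N_{\ell-1}(X_v)\ge3$ on $S_B$. Claims 1 and 2 now give the three inequalities.

- If $N_\ell(X)\ge2$, some block has $|S_B|\ge4$ or has three children with $N_{\ell-1}(X_v)\ge3$. Hence $w(X)\ge\min\{4a_{\ell-1},3b_{\ell-1}\}$.
- If $N_\ell(X)\ge3$, one block has $|S_B|\ge4$ or two blocks have $|S_B|=3$. Hence $\sigma\ge3$ and $w(X)\ge4a_{\ell-1}$.
- If $X$ is 3-free, Cauchy's theorem excludes orbits of size three. Then $N_\ell(X)\ge2$ forces some $|S_B|\ge4$, and $w(X)\ge4a'_{\ell-1}$.

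**Part (iii).** For $1\le s\le k$ we have $s!\le k^{s-1}$. Claim 1 gives $N_\ell(X)\le\prod_B|S_B|!\le k^\sigma$, and Claim 2 gives $\sigma\le k/a_{\ell-1}$. ∎

**Growth rates.** In the fine version, $b_\ell\ge a_\ell$ gives $a_{\ell+1}\ge3a_\ell$. Therefore
$$a_{\ell+2}\ge\min\{4a_{\ell+1},3b_{\ell+1}\}\ge12a_\ell.$$
Writing $\beta=2$ in the coarse version and $\beta=\sqrt{12}$ in the fine version, we conclude that
$$a_\ell=\Omega(\beta^\ell),\qquad\text{and, in the fine version,}\qquad a'_\ell\ge4^{\ell-1}. \tag{2}$$

### A.3 Proof of Lemma 7.1

**Pieces.** The copy of $X$ or $X'$ is a *piece* of level $L$. The copies attached at the ports of a piece of level $j$ are pieces of level $j-1$. The *address* of a piece is the sequence of port classes at which it and the pieces above it are attached.

Fix $0\le\ell<L$. The *$\ell$-parts* are $Z$, the top gadgets of the pieces of level greater than $\ell$, and the pieces of level $\ell$. Every block lies in exactly one $\ell$-part.

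**Views.** The *$\ell$-view* of $u\in Z-z$ is $u$ itself. For any other node $u$, let $Y$ be the smallest piece of level at least $\ell$ containing it. The view consists of the address of $Y$ and:

- if $Y$ has level $\ell$, the member of $\mathcal X_\ell$ that $Y$ copies and the node of that member corresponding to $u$;
- if $Y$ has level $j>\ell$, the $\sim_\ell$-class of $u$ in $K_j$.

**Maps.** Consider two graphs from $\{Z[X],Z[X']\}$, possibly equal. An *$\ell$-map* between them is a bijection of nodes that:

- is the identity on $Z$;
- sends each piece of level at least $\ell$ onto a piece with the same address;
- acts on each top gadget of level $j>\ell$ as a permutation of $V(K_j)$ preserving every $\sim_\ell$-class;
- sends each piece of level $\ell$ onto a copy of the same member, by the natural identification.

An $\ell$-map preserves $\ell$-views. It need not preserve edges. However, roots and hubs are singleton classes, so it maps node sets of blocks to node sets of blocks. It thus induces an isomorphism of incidence trees, and of rooted Block-Cut trees.

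We can build $\ell$-maps from the top down. Above level $\ell+1$, any class-preserving permutations will do. At level $\ell+1$, matched ports must also carry the same member, which (T2) permits.

Moreover, *if $u$ and $u'$ have equal $\ell$-views, some $\ell$-map sends $u$ to $u'$.* This requirement prescribes one pair of nodes in each gadget on the way to $u$. Equality of views says that this pair lies in one class and, for ports at level $\ell+1$, carries the same member. The pair can therefore be extended to a permitted permutation.

**Claim 3.** *For $0\le\ell<L$, nodes with equal $\ell$-views have equal states after $\ell$ layers.*

Since an $\ell$-map from $Z[X]$ to $Z[X']$ exists for each $\ell<L$, the claim implies that the two multisets of states agree in every such layer. This proves the lemma.

*Proof.* For $\ell=0$, the view determines the feature. Let $\ell\ge1$ and let $g$ be an $\ell$-map. It suffices to show that $g$ preserves $h^{(\ell)}$.

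For an $\ell$-part $P$, let $\iota:P\to g(P)$ be the natural identification of the two copies. We first check that both $g$ and $\iota$ preserve $(\ell-1)$-views. On $Z$ and on pieces of level $\ell$, they coincide and this is immediate. On a gadget of level $j>\ell$, the $(\ell-1)$-view depends only on the address and the $\sim_{\ell-1}$-class. This includes the ports: the piece at a port has level $j-1>\ell-1$, so the view does not name its member. Both maps preserve addresses and these classes, by (T1). By induction, both preserve $h^{(\ell-1)}$.

*Case (a).* Let $v\in B\subseteq P$. If $P$ is a gadget of level $j>\ell$, the group of $K_j$ contains an element taking the position of $v$ to that of $g(v)$. Composing it with $\iota$ gives a state-preserving isomorphism $(B,v)\to(g(B),g(v))$. On the other parts, $\iota$ is such an isomorphism. Hence $g$ preserves all labels $m_{v,B}$, and so it preserves the output of TreeEnc.

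*Case (b).* The isomorphism $\iota$ preserves states and, where present, walks. It therefore preserves the embeddings of blocks and SPQR components. We have $g(B)=\iota(B)$ for every block of $P$, so $g$ preserves the labeled Block-Cut tree and the embeddings of all $\delta_u$.

On gadgets, each block is a single SPQR component, and on the other parts $g=\iota$. Thus $u$ and $g(u)$ receive the same multisets of block and component embeddings. They also receive the same multiset of neighbor states from each part. On gadgets this follows from equitability, and elsewhere from $g=\iota$. Finally, $g$ preserves the multiset of all states. All inputs of step 3 agree. ∎

### A.4 Proofs of Theorems 6.1 and 6.2

Let $Z$ be a triangle. For the towers of Sections 7.2–7.4, it is the only three-node block of $Z[X]$, and $z$ is its only cut node. Hence $X\not\cong X'$ implies $Z[X]\not\cong Z[X']$.

**Theorem 6.1.** Apply Lemma 7.1(b) to the tower of Section 7.2. The graphs are cacti of maximum degree three with $w_L+3<12\cdot2^L$ nodes. For $L=4$, they have 161 nodes.

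For BasePlanE, give the nodes $4j$ and $4j+1$ of $K_j$ the features $0$ and $1$, the hub the feature $2$, and all other nodes the feature $3$. This respects (T1). Give the paths in $\mathcal X_0$ the features $3,2$ and $3,2,3$, starting at the root. Give $Z$ the features $3,0,1$, starting at $z$. Every block now has a unique lexicographically least walk, so the condition on walks in Lemma 7.1 holds. ∎

**Theorem 6.2.** The lower bounds follow from Lemma 7.1(a) and Sections 7.3 and 7.4, taking the largest $L$ with $w_L+3\le n$.

For the upper bound in part 1, use (2) to choose $\ell\le\log_{\sqrt{12}}n+O(1)$ with $a_\ell\ge n$. Then $N_\ell(G_v)=1$ for all $v$, and Lemma 6.5 applies.

Part 2 follows in the same way from $a'_\ell\ge4^{\ell-1}$, once we know that every $G_v$ is 3-free. An outerplanar block is an edge or has a unique Hamiltonian cycle [14], so the stabilizer of a node has order at most two.

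Suppose instead that $G$ has maximum degree three. The parent of a block of $G_v$ is a cut node of $G$, so it has at most two neighbors in the block. An automorphism of order dividing three that fixes the parent must fix these neighbors. Whenever it fixes a node and one of its neighbors, it also fixes the at most two remaining neighbors. By connectivity, it is the identity. ∎

### A.5 Proof of Theorem 6.3

We treat both statements together. For PlanE, take $\beta=2$, the coarse coloring and the tower of Section 7.2. For block-local models, take $\beta=\sqrt{12}$, the fine coloring and the tower of Section 7.3.

**Lower bound.** Let $L$ be maximal with $k:=w_L\le\frac18\log_2n$. Then $L\ge\log_\beta\log n-O(1)$. Fix distinct $X,X'\in\mathcal X_L$.

A *branch* is a set of $k$ nodes that is left by exactly one edge. Together with this edge, it forms a graph rooted at the outside endpoint, which we call its *type*. Sides of two distinct bridges are nested, disjoint, or cover all nodes. Branches have equal size and $2k<n$, so distinct branches are disjoint. They are also non-adjacent, since otherwise they would cover the graph.

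Let $Q$ count the branches of type $X$ in $R_n$, and let $\alpha=|\mathrm{Aut}(X)|$. Deleting one or two branches leaves an arbitrary connected planar graph on the remaining nodes. Therefore
$$\mathbb E[Q]=\frac{n!}{(n-k)!}\cdot\frac{n-k}{\alpha}\cdot\frac{p_{n-k}}{p_n},\qquad \mathbb E[Q(Q-1)]=\frac{n!}{(n-2k)!}\cdot\frac{(n-2k)^2}{\alpha^2}\cdot\frac{p_{n-2k}}{p_n}.$$
By (1), $\mathbb E[Q]\sim n\gamma^{-k}/\alpha$ and $\mathbb E[Q(Q-1)]\sim\mathbb E[Q]^2$.

Specifying an automorphism along a spanning tree leaves at most four choices per non-root node, so $\alpha\le4^k$. As $4\gamma<2^7$, we get $\mathbb E[Q]\ge(1-o(1))n^{1/8}$. By Chebyshev's inequality, $Q>0$ with probability tending to one.

In that event, $R_n=Z[X]$ for some $Z$. Replacing this copy of $X$ by $X'$ leaves all other branches unchanged and creates no new ones, so it lowers $Q$ by one. Thus $Z[X']\not\cong R_n$, and Lemma 7.1 shows that at least $L$ layers are needed.

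**Upper bound.** Let $\ell\ge2$ be least with $a_{\ell-1}\ge\log_2n$. By (2), $\ell\le\log_\beta\log n+O(1)$. Lemma 6.6 gives $a_\ell\ge2\log_2n$ and
$$N_\ell(X)\le n^{k/\log_2n}=2^k\qquad\text{whenever }1\le w(X)=k\le n. \tag{3}$$

Write $G=R_n$, and suppose that $N_{\ell+1}(G_v)\ge2$ for some $v$. By Claim 1 at step $\ell+1$, some group $\Pi_B$ is nontrivial. Its block has two children $u,u'$ with $\mathrm{col}_\ell(G_u)=\mathrm{col}_\ell(G_{u'})$ and $N_\ell(G_u)\ge2$. These two rooted graphs are disjoint and have a common weight $k\ge2\log_2n$.

We count graphs with such a pair by choosing:

- the two sets of non-root nodes, in $n!/\big(k!^2(n-2k)!\big)$ ways;
- the graph on the remaining nodes, together with $u$ and $u'$, in at most $p_{n-2k}(n-2k)^2=O\big(\gamma^{n-2k}(n-2k)!\big)$ ways;
- the graph $G_u$, in at most $p_{k+1}=O(\gamma^kk!)$ ways;
- the graph $G_{u'}$, in at most $2^kk!$ ways, by (3).

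The implied constants are absolute, by (1). Dividing by $p_n$ and using $2/\gamma<1/8$, we bound the probability of such a pair by
$$O(n^{7/2})\sum_{k\ge2\log_2n}(2/\gamma)^k=O(n^{-5/2}).$$
Outside this event, Lemma 6.5 shows that $\ell+3$ layers suffice. ∎

### A.6 Proof of Proposition 6.4

**Part 1.** Use a core with a hub and nodes $r_i,s_i,t_i$ for $i\in\mathbb Z_4$. The hub is adjacent to every $r_i$, and $s_i$ is adjacent to $r_i,r_{i+1},t_i,t_{i+1}$. The core is biconnected, and drawing the three families on concentric circles around the hub shows that it is planar. The group rotates the indices. The port classes are $\{r_i\}_i$ and $\{t_i\}_i$.

Both members carry $ABAB$ on the $r_i$. On the $t_i$, one carries $ABAB$ and the other $BABA$. This is a symmetric tower with $w_L=O(8^L)$.

An isomorphism preserves distances from the hub. It also preserves the pairing of $r_i$ with $t_i$, since $t_i$ is the only $t$-node sharing two neighbors with $r_i$. Paired ports carry isomorphic graphs in the first member only, so the members are non-isomorphic. As in Section A.4, they remain so when attached to a triangle $Z$.

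We check that nodes with equal $\ell$-views have equal multisets of $\ell$-views among their neighbors. Take an $\ell$-map between them, and consider each $\ell$-part separately.

- On $Z$ and on pieces of level $\ell$, the map is a view-preserving isomorphism.
- On gadgets of level greater than $\ell+1$, views depend only on the address and the orbit.
- On gadgets of level $\ell+1$, views of ports also name a member. Ports are adjacent only to non-ports. The hub sees $A$ and $B$ twice each, and every $s_i$ sees one $A$ and one $B$ in each port class.

The multisets of all $\ell$-views in the two graphs agree as well. A message passing layer with global readout therefore preserves the property that states are determined by $\ell$-views. Claim 3 remains true with $\ell$ counting only the block-local layers, so at least $L$ of them are needed.

**Part 2.** The core is a wheel whose center is the hub and whose 16 rim nodes are ports. The group consists of the rotations. The wheel is triconnected and has 32 edges, so it admits at most $128$ walks. The bridge admits two.

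Given $\mathcal X_{j-1}=\{A,B\}$, consider all ways of attaching eight copies of each member. They give at least $\binom{16}{8}/32>256$ pairwise non-isomorphic candidates.

For $j<L$, equip each candidate with the walks it receives when it occurs as some $G_v$. These are well defined up to isomorphism, because the rule is bottom-up. For $j=L$, use the walks it receives as an input graph. In this case the top wheel is the unique centroid, so the graphs at its ports again have the form $G_v$.

In both cases, the graphs at the ports are copies of $A$ and $B$ with their own walks. By the pigeonhole principle, two non-isomorphic candidates have the same walks on $K_j$. Let them form $\mathcal X_j$.

This symmetric tower satisfies the condition on walks in Lemma 7.1(b), with $Z$ a single node. The members of $\mathcal X_L$ are non-isomorphic even as unrooted graphs, because an isomorphism preserves the centroid, its hub, and hence the root. They have $O(16^L)$ nodes and cannot be distinguished with fewer than $L$ layers. ∎
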